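\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Recovery Thresholds for Complete Dictionaries under Symmetries:\\ SO(2) versus SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group invariant dictionary learning uses an atomic norm penalty to fit data by sparse sums of translates of a few atoms. Ghosh, Low, Soh, Feng and Tan showed that band-limited versions of this program approximate the program over the full group. We ask whether the solution is the dictionary that generated the data. We consider noiseless data with uniformly random translates and i.i.d.\ symmetric coefficients of finite variance. The generating dictionary is complete, which for one atom in $L^2(G)$ means that all its Fourier coefficients are invertible. We study global minimizers as the sample size and bandwidth grow and the penalty parameter vanishes.

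The answer depends on the group. On SO(2) and O(2), a complete dictionary with a smooth atom is never recovered, even if every sample consists of just two translates. It is not even a local minimizer of the limiting objective. On SO(3), and on every compact connected semisimple Lie group, a single complete atom is recovered up to a sparsity proportional to the effective dimension of the data. This is optimal up to constants that depend on neither the atom nor the group, and no other compact connected Lie group admits such a guarantee. These results follow from a formula that determines, up to a constant factor, the recovery threshold of a single complete atom on any compact Lie group of positive dimension.
\end{abstract}

\section{Introduction}

The atoms of a learned dictionary are often interpreted as physical objects, such as a pulse, a template or a molecule. This interpretation presumes that if the data really are sparse combinations of some atoms, then the learning procedure returns those atoms. In this paper we examine that presumption for dictionaries with continuous symmetries.

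\subsection{Group Invariant Dictionary Learning}

Let a compact group $G$ act on signals through a representation $\tau$. Soh \cite{Soh} proposed to learn an invariant dictionary by solving
\begin{equation}\label{eq:gidl}
\min_{\psi_j,\,L_j^{(i)}}\ \sum_{i=1}^n\Big(\frac12\Big\|y^{(i)}-\sum_{j=1}^qL_j^{(i)}\psi_j\Big\|^2+\lambda\sum_{j=1}^q\|L_j^{(i)}\|_G\Big)\qquad\text{s.t.}\quad\|\psi_j\|=1,
\end{equation}
where $\|\cdot\|_G$ is the atomic norm of $\{\pm\tau(g):g\in G\}$. Ghosh, Low, Soh, Feng and Tan \cite{GLSFT} made this program computable for functions on $G$ by keeping finitely many Fourier coefficients, and worked it out for SO(2), O(2) and SO(3). They showed that the truncated optimal values converge as the bandwidth grows. Under a hypothesis that they call canonical uniqueness, so do the optimal dictionaries.

These guarantees do not identify the limit. The evidence in \cite{GLSFT} that it is the generating dictionary comes from experiments in which each sample is a single translate of one atom. Without noise, the generating atom is optimal for such data on every group, by the triangle inequality. We determine how far recovery extends when a sample contains several translates.

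\subsection{Identifiability of Dictionaries}

For an invertible dictionary with finitely many atoms, Gribonval and Schnass \cite{GS} gave conditions under which the generating dictionary locally minimizes the $\ell_1$ objective. Wu and Yu \cite{WY} found a sufficient and almost necessary condition in terms of a dual norm of the columns of the Gram matrix. Wang, Wu and Yu \cite{WWY} extended it, showed under regularity assumptions that no other sharp local minimum exists, and exhibited a sharp local minimum that is not global. On a grid, sparse convolutional models can be recovered under conditions on the coherence between shifts \cite{KZLW}.

A continuous group produces a continuum of atoms whose coherence is one, so these results do not apply. Two obstructions in related problems are known. Total variation methods with a known kernel can fail to resolve nearby spikes from band-limited or noisy data \cite{DP,FC}. Blind deconvolution with an $\ell_1$-normalized kernel can prefer the trivial kernel \cite{BVG}. In our setting the kernel is $\ell_2$-normalized, and the generating dictionary determines every sparse code exactly.

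\subsection{Our contributions}

All our results concern complete dictionaries, the random model of Section \ref{sec:framework}, and recovery by global minimizers in the limit described there. We write $\kappa$ for the mean number of other translates that accompany a given one in a sample.

Our \textbf{first contribution} is a formula for the threshold. We define an explicit \emph{overlap} $\Lambda\in(0,\infty]$ from the autocorrelation of the atoms. Recovery fails if $\kappa\Lambda$ exceeds a constant depending only on the law of the coefficients. For one atom, recovery succeeds if $\kappa\Lambda$ is below an absolute constant. The limiting objective then grows quadratically away from the generating atom, which is a quantitative analogue of canonical uniqueness. For several atoms the same holds under an additional spectral condition, and we show that this condition cannot be dropped.

Our \textbf{second contribution} is an impossibility result for SO(2) and O(2). One smooth atom makes $\Lambda$ infinite, so recovery fails for every $\kappa>0$. For a single atom on SO(2) with $\pm1$ coefficients, we bound the resulting error from below and give a finite bandwidth at which the generating atom is already suboptimal.

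Our \textbf{third contribution} is an optimal guarantee for SO(3). On every compact connected semisimple Lie group, and for $\kappa\ge1$, the threshold of a single atom is within constant factors of the effective dimension of the data. No smoothness or incoherence is assumed. The proof is topological, and the conclusion fails on every other compact connected Lie group.

\section{Preliminaries}

\subsection{Preliminaries on Representations}

Let $G$ be a compact Lie group of positive dimension, with identity $e$ and Haar probability measure $dg$. We write $|g|$ for the distance from $g$ to $e$ in an invariant Riemannian metric. Let $\tau$ be a strongly continuous orthogonal representation on a real separable Hilbert space $H$. The setting of \cite{GLSFT} is the left regular representation on $H=L^2(G)$.

A \emph{band} $B$ is a nonempty finite set of irreducible characters that is closed under complex conjugation. Put $k_B=\sum_{\chi\in B}\chi(e)\chi$. By the Peter--Weyl theorem, $P_B=\int k_B(g)\tau(g)\,dg$ is an orthogonal projection that commutes with $\tau$. Vectors in the range of some $P_B$ are called \emph{band-limited}. They are dense in $H$, and the orbit of each spans a finite dimensional space. A measure $\ell$ on $G$ vanishes if $k_B*\ell=0$ for all $B$.

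\subsection{Preliminaries on Atomic Norms}

Let $X=G\times\{1,\dots,q\}$, with uniform probability measure $m$. The group acts on the first coordinate by left multiplication. Let $\cD$ be the set of \emph{dictionaries} $\Psi=(\psi_1,\dots,\psi_q)\in H^q$ with all $\|\psi_j\|\le1$, and write $\psi_x=\tau(g)\psi_j$ for $x=(g,j)$. A \emph{code} is a finite signed measure $\ell=(\ell_1,\dots,\ell_q)$ on $X$, and $\|\ell\|$ is its total variation. Define
\[
D_\Psi\ell=\int\psi_x\,d\ell(x),\qquad \|y\|_\Psi=\inf\{\|\ell\|:D_\Psi\ell=y\}\in[0,\infty].
\]

\begin{definition}
A dictionary $\Psi$ is \emph{complete} if $D_\Psi$ is injective.
\end{definition}

The codes of the form $k_B*\ell$ make up a finite dimensional space $E_B$, and $P_BD_\Psi\ell=D_\Psi(k_B*\ell)$. Hence $\Psi$ is complete if and only if $D_\Psi$ is injective on every $E_B$. For one atom in $L^2(G)$, this says that every matrix Fourier coefficient is invertible.

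If $H$ contains a copy of $L^2(G)^q$, then complete dictionaries form a dense $G_\delta$ set. Indeed, injectivity on $E_B$ is the nonvanishing of a Gram determinant. This is a polynomial in $\Psi$, and it is nonzero when $\psi_j$ is a multiple of $k_B$ in the $j$th copy, so Baire's theorem applies. This covers one atom in $L^2(G)$. It also covers any number of images in $L^2(\R^2)$ under SO(2), and of volumes in $L^2(\R^3)$ under SO(3).

\section{Framework}\label{sec:framework}

\subsection{Problem Statement}

Fix a complete dictionary $\Phi=(\phi_1,\dots,\phi_q)$ with atoms of unit norm. The data are independent copies of
\begin{equation}\label{eq:model}
y=D_\Phi\mu,\qquad \mu=\sum_{k=1}^Kc_k\delta_{x_k}.
\end{equation}
The locations $x_k=(g_k,i_k)$ have law $m$. The coefficients $c_k$ are copies of a symmetric, almost surely nonzero variable $c$ of finite variance. Either $K\ge2$ is fixed and $\kappa=K-1$, or $K$ is Poisson with mean $\kappa>0$. All these variables are independent. We call the terms of $\mu$ \emph{spikes}.

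We use one property common to both models. The expectation of a sum over the spikes equals $\E K$ times the expectation for one distinguished spike accompanied by $K'$ independent others. Here $K'=K-1$ in the first model, and $K'$ is Poisson with mean $\kappa$ in the second. In both, $\E K'=\kappa$.

We measure the error of a dictionary by
\[
\dist(\Phi,\Psi)^2=\frac1q\sum_{i=1}^q\ \min_{x\in X,\ s=\pm1}\|\phi_i-s\psi_x\|^2 .
\]
Since $\Phi$ is complete, this vanishes exactly when $\Psi$ equals $\Phi$ up to translations, signs and a permutation.

\subsection{Band-limited Dictionary Learning}

The band-limited program of \cite{GLSFT}, divided by $n\lambda$, is
\begin{equation}\label{eq:program}
\min_{\Psi\in\cD}\ \frac1n\sum_{i=1}^nf_{\lambda,B}(y^{(i)},\Psi),\qquad
f_{\lambda,B}(y,\Psi)=\inf_\ell\Big\{\frac{\|P_B(y-D_\Psi\ell)\|^2}{2\lambda}+\|\ell\|\Big\}.
\end{equation}
This is because the band-limited atomic norm of an operator is the least total variation of a measure that represents it on the band. In \cite{GLSFT} the atoms are also band-limited and of unit norm. Projecting atoms onto the band and scaling them up cannot increase the objective, so minimizers under that constraint also solve \eqref{eq:program}.

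A \emph{schedule} is a sequence of triples $(n,\lambda,B)$ along which $n\to\infty$, $\lambda\to0$, and every character eventually stays in $B$. We say that $\Phi$ is \emph{recovered} if, almost surely, $\dist(\Phi,\hat\Psi)\to0$ for every schedule and every choice of global minimizers $\hat\Psi$ of \eqref{eq:program}. The limiting objective is
\[
J(\Psi)=\frac{\E\|y\|_\Psi}{J_0},\qquad J_0=\E K\cdot\E|c|.
\]
The spikes are almost surely at distinct locations, so completeness gives $J(\Phi)=1$.

\subsection{The Overlap of a Dictionary}

Let $a_j(x)=\ip{\phi_j}{\phi_x}$, and define
\begin{equation}\label{eq:overlap}
A=\max_j\int a_j^2\,dm,\qquad
\Lambda=\max\Big\{A,\ \max_j\sup_{0<t\le1/2}\frac{m\{|a_j|\ge1-t\}}{t}\Big\}.
\end{equation}
The first term measures the typical correlation between translates. The second measures how often two translates nearly coincide.

The covariance of $y$ is a multiple of $S=\int\phi_x\otimes\phi_x\,dm(x)$. This operator is positive, has trace one and commutes with $\tau$. For $q=1$ we have $A=\ip{\phi}{S\phi}=\tr S^2$, and we call
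\[
\deff=\frac1A=\frac{(\tr S)^2}{\tr S^2}
\]
the \emph{effective dimension} of the data.

\section{Recovery Guarantees and Their Limits}

Let $\beta=\E c^2/(\E|c|)^2$ and $\gamma=\E|c_1+c_2|/(2\E|c|)<1$, and set $C_0=8\beta/(1-\gamma)$. For coefficients $\pm1$ we have $C_0=16$. We have not optimized any constants.

\begin{theorem}\label{thm:threshold}
Let $\Phi$ be complete, and let the data follow \eqref{eq:model}.
\begin{enumerate}
\item[(i)] If $\kappa\Lambda>C_0$, then there are unit-norm dictionaries $\Psi$, arbitrarily close to $\Phi$ in norm, with $J(\Psi)<J(\Phi)$.
\item[(ii)] Suppose that $\kappa\Lambda\le10^{-4}$. If $q\ge2$, suppose also that $\kappa\|S\|_{\mathrm{op}}\le10^{-4}$. Then
\[
J(\Psi)\ \ge\ J(\Phi)+\tfrac16\dist(\Phi,\Psi)^2\qquad\text{for all }\Psi\in\cD.
\]
\end{enumerate}
\end{theorem}

For one atom, the thresholds for local and for global optimality are therefore both of order $1/\Lambda$. The next result transfers this to the finite programs.

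\begin{theorem}\label{thm:limit}
The objective $J$ attains its minimum on $\cD$. In case (ii) of Theorem \ref{thm:threshold}, $\Phi$ is recovered. In case (i), the number
\[
\delta=\inf\{\dist(\Phi,\Psi):\Psi\text{ minimizes }J\}
\]
is positive, and almost surely $\liminf\dist(\Phi,\hat\Psi)\ge\delta$ for every schedule and every choice of global minimizers.
\end{theorem}

The proofs are in Appendices \ref{app:threshold} and \ref{app:limit}. Part (i) starts from a continuous version of the first order condition of \cite{WY,WWY}. For part (ii), we construct a dual certificate for each competing dictionary. Our analysis of the certificate treats large and small weights in a random signed sum separately, as is classical \cite{MS}.

\section{Learning SO(2) and O(2) Invariant Dictionaries}\label{sec:so2}

We begin with an informal explanation. Suppose that we spread each spike over a ball of radius $h$, and sharpen the atom so that the data are unchanged. For a smooth atom, renormalizing it raises the cost by a fraction of order $h^2$. But spikes of opposite sign within distance $h$ now partly cancel, which lowers the cost by a fraction of order $\kappa h^{\dim G}$. In dimension one the saving wins for small $h$, however small $\kappa$ is.

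\begin{theorem}\label{thm:so2}
Let $\dim G=1$ and let $\Phi$ be complete. Suppose that some atom satisfies
\begin{equation}\label{eq:smooth}
\|\tau(g)\phi_j-\phi_j\|^2=o(|g|)\qquad\text{as }g\to e.
\end{equation}
Then $\Lambda=\infty$. Consequently, for every $\kappa>0$, the dictionary $\Phi$ is not a local minimizer of $J$, and almost surely the minimizers of \eqref{eq:program} stay bounded away from it in the limit along every schedule.
\end{theorem}

\begin{proof}
We have $1-a_j(g,j)=\frac12\|\tau(g)\phi_j-\phi_j\|^2$. For each $M$ and all small $t$, the set $\{a_j\ge1-t\}$ therefore contains $\{(g,j):|g|\le Mt\}$. The measure of this set is a fixed multiple of $Mt$, so $\Lambda=\infty$. Now apply Theorems \ref{thm:threshold} and \ref{thm:limit}.
\end{proof}

In $L^2(G)$, condition \eqref{eq:smooth} holds for every atom with a square integrable derivative, and for every atom that is H\"older with exponent above $1/2$. One cannot replace $o$ by $O$. On $\mathrm{SO}(2)=\R/\mathbb Z$, the sawtooth $\phi(x)=\sqrt3\,x$, $0\le x<1$, is complete and has $\|\tau(g)\phi-\phi\|^2=3|g|(1-|g|)$. Its overlap is finite, so it is recovered in the Poisson model for small $\kappa$.

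The next result quantifies the failure. We prove it in Appendix \ref{app:so2}.

\begin{theorem}\label{thm:quant}
Let $G=\R/\mathbb Z$, $H=L^2(G)$, $q=1$ and $c=\pm1$. Let $\phi$ be complete, and suppose that $\omega=\|\phi'\|$ satisfies $\max(1,\kappa)\le\omega<\infty$. Put $\epsilon=\kappa^2/(32\omega^2)$ and $\sigma_N=\min_{|k|\le N}|\hat\phi(k)|$.
\begin{enumerate}
\item[(a)] We have $\min J\le1-\epsilon$.
\item[(b)] We have $\delta\ge\epsilon\sigma_M/4$, where $M=2^{13}\lceil\omega\rceil$. For a fixed atom, the limiting error is thus at least of order $\kappa^2$.
\item[(c)] Let $N_0=\lceil256\omega^2/\kappa\rceil$. If $B$ contains all frequencies $|k|\le N_0$ and $0<\lambda<\epsilon J_0\sigma_{N_0}^2$, then $P_B\phi/\|P_B\phi\|$ does not minimize $\E f_{\lambda,B}(y,\cdot)$.
\end{enumerate}
\end{theorem}

\section{Learning SO(3) Invariant Dictionaries}\label{sec:so3}

\subsection{The Threshold is the Effective Dimension}

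On SO(3), near coincidences between translates are controlled by the typical correlation. The proofs for this section are in Appendix \ref{app:so3}.

\begin{theorem}\label{thm:so3}
Let $G$ be connected and semisimple. Suppose that each atom has a translate with $|\ip{\phi_j}{\tau(g)\phi_j}|\le1/2$. Then $A\le\Lambda\le200A$.
\end{theorem}

\begin{corollary}\label{cor:so3}
Let $G$ be connected and semisimple, let $\phi$ be a single complete atom, and let $\kappa\ge1$. If $\kappa\le5\cdot10^{-7}\,\deff$, then $\phi$ is recovered. If $\kappa>C_0\,\deff$, then $\phi$ is not a local minimizer of $J$ and is not recovered.
\end{corollary}

\begin{proof}
In the first case $A\le1/4$, so some translate has correlation at most $1/2$ in absolute value. Theorem \ref{thm:so3} then gives $\kappa\Lambda\le10^{-4}$. In the second case $\kappa\Lambda\ge\kappa A>C_0$. Apply Theorems \ref{thm:threshold} and \ref{thm:limit}.
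\end{proof}

Theorem \ref{thm:so3} says that balls of an invariant metric grow at least quadratically. It is related to the results of Jing, Tran and Zhang \cite{JTZ} and of Machado \cite{Mac}, by which squaring a small subset of such a group multiplies its measure by at least $4-o(1)$. Iterating that inequality incurs a loss at every scale, whereas we need a single constant for all scales. We give a direct argument.

\medskip\noindent\textbf{The same autocorrelation on two groups.} Let $\theta$ denote the angle of a rotation. For $0<r<1$ and $w=(1-r)/(2\sqrt r)$, consider
\begin{equation}\label{eq:example}
a(\theta)=\frac1{1+w^{-2}\sin^2(\theta/2)}=\frac{1-r}{1+r}\sum_{k\in\mathbb Z}r^{|k|}e^{ik\theta}=\frac{(1-r)^2}{1+r}\sum_{j\ge0}r^j\chi_j(\theta),
\end{equation}
where $\chi_j(\theta)=\sum_{|k|\le j}e^{ik\theta}$ are the characters of SO(3). On both SO(2) and SO(3), all Fourier coefficients of $a$ are positive multiples of the identity. Their square roots define a smooth complete atom with autocorrelation $a$. On SO(3), orthonormality of the characters gives $\deff=(1+w^{-2})^{3/2}$, so for small $w$ the threshold is of order $w^{-3}$. On SO(2), recovery fails for $K=2$ and every $w$.

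\subsection{Tightness of the Hypotheses}

Dimension at least two is enough for each dictionary to have a positive threshold in the Poisson model. A guarantee in terms of the effective dimension requires semisimplicity.

\begin{proposition}\label{prop:groups}
(a) If $\dim G\ge2$, then every complete dictionary has $\Lambda<\infty$.

(b) If $G$ is connected and not semisimple, then for every $M$ there is a complete unit atom in $L^2(G)$ with $\deff\ge M$ and $\Lambda\ge M$. For $M>C_0$, this atom is not recovered when $K=2$.
\end{proposition}

The extra hypothesis for several atoms in Theorem \ref{thm:threshold}(ii) cannot be removed.

\begin{proposition}\label{prop:two}
Let $G=\mathrm{SO}(3)$, $H=L^2(G)^2$, $q=2$ and $c=\pm1$. For every fixed $K\ge33$ there is a complete $\Phi$ with $\kappa\Lambda\le6\cdot10^4/K$ that does not minimize $J$.
\end{proposition}

\section{Concluding Remarks}

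For a single complete atom, the convergence guarantee of \cite{GLSFT} extends to a recovery guarantee up to sparsity of order $1/\Lambda$, and no further. This range is of the order of the effective dimension on SO(3), and it is empty for smooth atoms on SO(2) and O(2). Several questions remain open.

\medskip\noindent\textbf{Dictionaries that are not complete.} Our results do not cover band-limited generating atoms, functions on the sphere $S^2$, or several atoms in one copy of $L^2(G)$. There the generating code need not be the cheapest one, so even the value $J(\Phi)$ requires analysis.

\medskip\noindent\textbf{Rates and algorithms.} Theorem \ref{thm:limit} is asymptotic and concerns global minimizers with noiseless data and vanishing $\lambda$. We do not know how many samples are needed, or whether alternating minimization finds the optimum below the threshold.

\medskip\noindent\textbf{Other penalties on the circle.} Section \ref{sec:so2} gives lower bounds for the program \eqref{eq:gidl}, not for all estimators. The atomic norm charges nothing for spreading a spike. It is natural to ask which tractable penalties that do charge for it restore recovery.

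\appendix

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\subsection{Failure above the threshold}

For a bounded Borel function $f$ on $X$, put $\mathcal N(f)=\E|\sum_kc_kf(x_k)|/J_0$. Since $c$ is symmetric, this depends only on $|f|$.

\begin{lemma}\label{lem:cancel}
We have $\mathcal N(f)^2\le(\beta/\kappa)\int f^2\,dm$. If $E\subseteq X$ has measure $v$, then
\[
\mathcal N(1_E)\le v\big[1-(1-\gamma)(1-e^{-\kappa v})\big].
\]
\end{lemma}

\begin{proof}
The first bound follows from Cauchy--Schwarz and $\kappa\le\E K$. For $n\ge2$, the identity $\sum_{k\le n}c_k=\frac1{n-1}\sum_{k<l\le n}(c_k+c_l)$ gives $\E|\sum_{k\le n}c_k|\le\gamma n\E|c|$. So if $n$ is the number of spikes in $E$, then
\[
\mathcal N(1_E)\le\frac{\E n-(1-\gamma)\E[n1_{n\ge2}]}{\E K}.
\]
Here $\E n=v\E K$. Moreover $\E[n1_{n\ge2}]$ is $v\E K$ times the probability that one of the $K'$ other spikes lies in $E$. In both models that probability is at least $1-e^{-\kappa v}$.
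\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
Suppose that $\Phi$ is a local minimizer among unit-norm dictionaries. Fix $j$ and a bounded Borel function $f$, and let $T_i=\int f(h^{-1},i)\tau(h)\,dh$. For small $s>0$, put
\[
\psi_j=(I+sT_j)^{-1}\phi_j,\qquad \psi_i=\phi_i-sT_i\psi_j\quad(i\ne j).
\]
Then $\phi_i=\psi_i+sT_i\psi_j$ for all $i$, and so
\[
y=\sum_kc_k\psi_{x_k}+s\int_G\Big(\sum_kc_kf(z^{-1}x_k)\Big)\tau(z)\psi_j\,dz.
\]
Also $\|\psi_i\|=1-s\int f(h,i)a_j(h,i)\,dh+O(s^2)$. The dictionary with atoms $\psi_i/\|\psi_i\|$ therefore has objective at most
\[
\frac1q\sum_i\|\psi_i\|+s\|\psi_j\|\mathcal N(f)=1+s\Big(\mathcal N(f)-\int fa_j\,dm\Big)+O(s^2).
\]
Local minimality forces $\int fa_j\,dm\le\mathcal N(f)$.

Taking $f=a_j$ and using Lemma \ref{lem:cancel} gives $\kappa A\le\beta$. Next let $E=\{|a_j|\ge1-t\}$ have measure $v>0$, and take $f=\sgn(a_j)1_E$. The lemma gives $(1-\gamma)(1-e^{-\kappa v})\le t$. If $t\le(1-\gamma)/2$, this implies $\kappa v\le2t/(1-\gamma)$. If $(1-\gamma)/2<t\le1/2$, then Chebyshev's inequality gives $\kappa v\le4\kappa A\le8\beta t/(1-\gamma)$. Hence $\kappa\Lambda\le C_0$.
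\end{proof}

\subsection{Global optimality below the threshold}

We first describe the codes of any competitor with finite cost.

\begin{lemma}\label{lem:transfer}
If $J(\Psi)<\infty$, then there are finite signed measures $\nu_{ij}$ on $G$ with
\begin{equation}\label{eq:transfer}
\phi_i=\sum_j\int\tau(h)\psi_j\,d\nu_{ij}(h).
\end{equation}
Moreover $\Psi$ is complete, so the only code of $y$ is $\ell_j=\sum_kc_k\,\delta_{g_k}*\nu_{i_kj}$, $1\le j\le q$.
\end{lemma}

\begin{proof}
The range of $D_\Psi$ is a $G$-invariant linear space that contains $y$ almost surely. By symmetry it also contains, almost surely, the vector obtained by negating $c_1$. Subtracting, it contains $\phi_{x_1}$ almost surely on $\{K\ge1\}$. It therefore contains every $\phi_i$, which gives \eqref{eq:transfer}.

Define a map on codes by $(T\ell)_j=\sum_i\ell_i*\nu_{ij}$. Then $D_\Phi=D_\Psi T$, so $T$ is injective. It maps the finite dimensional space $E_B$ into itself, and hence onto itself. So $D_\Psi$ is injective on every $E_B$.
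\end{proof}

Define a measure $\nu^j$ on $X$ by $\int f\,d\nu^j=\sum_i\int f(h^{-1},i)\,d\nu_{ij}(h)$. The next lemma is the main estimate.

\begin{lemma}\label{lem:certificate}
Let $b:X\to[-1,1]$ be Borel, and let $\kappa L\le1/512$. Suppose that
\begin{equation}\label{eq:admissible}
\int b^2\,dm\le L,\qquad m\{|b|\ge1-t\}\le Lt\quad\text{for }0<t\le1/2.
\end{equation}
Then the code in Lemma \ref{lem:transfer} satisfies
\[
\frac{q\,\E\|\ell_j\|}{J_0}\ \ge\ \int\frac{2|b|}{1+|b|}\,d|\nu^j| .
\]
\end{lemma}

\begin{proof}
Multiplying $b$ by a constant less than one preserves \eqref{eq:admissible}. By a limit we may thus assume $\sup|b|<1$. Put $u=2|b|/(1-|b|)$, so that $u/(1+u)=2|b|/(1+|b|)$.

\emph{The certificate.} Write $d\nu^j=\varsigma\,d|\nu^j|$ with $\varsigma:X\to\{\pm1\}$. Let $s_k=\sgn c_k$, let $\clip$ denote truncation to $[-1,1]$, and define
\[
p(z)=\clip\Big(4\sum_ks_k\,(\varsigma u)(z^{-1}x_k)\Big),\qquad z\in G.
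\]
Since $|p|\le1$,
\[
\|\ell_j\|\ge\int p\,d\ell_j=\sum_kc_k\int p(g_kh)\,d\nu_{i_kj}(h).
\]
At $z=g_kh$ we have $z^{-1}x_k=(h^{-1},i_k)$. Given $x_k$, the other points $z^{-1}x_l$ are independent with law $m$. The signs are uniform and independent of the magnitudes $|c_k|$. Since $\clip$ is odd, taking expectations gives
\[
\frac{q\,\E\|\ell_j\|}{J_0}\ge\int\Gamma(u(x))\,d|\nu^j|(x),\qquad \Gamma(v)=\E\clip(4(v+Z)),\qquad Z=\sum_{l=1}^{K'}s_lu(x_l).
\]
It remains to prove that $\Gamma(v)\ge v/(1+v)$ for $v\ge0$.

\emph{The tail of $Z$.} We have $\min(u,2)\le4|b|$, and $m\{u\ge s\}\le2L/(2+s)$ for $s\ge2$. Hence $\int\min(u,2)^2\,dm\le16L$, and for $R\ge2$,
\[
\int\min(u,R)^2\,dm\le16L+\int_2^R2s\,m\{u\ge s\}\,ds\le16L+4L(R-2).
\]
So $\int\min(u,R)^2\,dm\le16L\max(1,R)$ for all $R>0$. Apply a union bound to the terms of $Z$ that exceed $R$ in size, and Chebyshev's inequality to the sum of the rest. This yields
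\begin{equation}\label{eq:tail}
\Pr(|Z|>R)\le\frac{\kappa}{R^2}\int\min(u,R)^2\,dm\le\frac{\max(1,R)}{32R^2}.
\end{equation}

\emph{The bound on $\Gamma$.} Since $Z$ is symmetric,
\[
\Gamma(v)=2\,\E\,\mathrm{length}\big([Z-v,Z+v]\cap[-\tfrac14,\tfrac14]\big).
\]
If $v\le1/2$, the length is at least $v$ whenever $|Z|\le1/4$. By \eqref{eq:tail} this event has probability at least $1/2$, so $\Gamma(v)\ge v$. If $v\ge1/2$, the length equals $1/2$ whenever $|Z|\le v/2$. Therefore
\[
1-\Gamma(v)\le\frac1{32}\max\Big(\frac4{v^2},\frac2v\Big)\le\frac1{1+v}.
\]
The last step holds because $(1+v)\max(4/v^2,2/v)$ is decreasing and equals $24$ at $v=1/2$.
\end{proof}

\begin{lemma}\label{lem:correlation}
Let $\|\xi\|\le1$. Then $b(x)=\ip{\xi}{\phi_x}$ satisfies \eqref{eq:admissible} with $L=11\max\{\Lambda,\ip{\xi}{S\xi}\}$.
\end{lemma}

\begin{proof}
We have $\int b^2\,dm=\ip{\xi}{S\xi}$. For $1/8\le t\le1/2$, use Chebyshev's inequality and $t(1-t)^2\ge1/11$. For $t<1/8$, suppose that $|b|\ge1-t$ at both $x_0$ and $x$. Up to signs, $\phi_{x_0}$ and $\phi_x$ both lie within $\sqrt{2t}$ of $\xi$. Hence $|\ip{\phi_{x_0}}{\phi_x}|\ge1-4t$. By invariance of $m$, for fixed $x_0$ the set of such $x$ has measure at most $4t\Lambda$.
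\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
We may assume $J(\Psi)<\infty$. Since $11\cdot10^{-4}<1/512$, Lemma \ref{lem:certificate} applies to $b(x)=\ip{\xi}{\phi_x}$ whenever $\|\xi\|\le1$ and $\kappa\ip{\xi}{S\xi}\le10^{-4}$.

\emph{Several atoms.} By the spectral hypothesis, we may take $\xi=\psi_j$ for the $j$th component. Let $r_i=\max_x|\ip{\phi_i}{\psi_x}|$. Summing over $j$ gives
\[
J(\Psi)\ge\frac1q\sum_i\frac2{1+r_i}\sum_j\int|\ip{\tau(h)\psi_j}{\phi_i}|\,d|\nu_{ij}|(h).
\]
By \eqref{eq:transfer}, the inner sum is at least $\|\phi_i\|^2=1$. Also $2/(1+r_i)\ge1+(1-r_i)/2$, and $\min_{x,s}\|\phi_i-s\psi_x\|^2\le2(1-r_i)$. So $J(\Psi)\ge1+\frac14\dist(\Phi,\Psi)^2$.

\emph{One atom.} Now $\ip{\psi}{S\psi}$ may be too large, and we choose a different vector $\xi$. Let $\zeta=\int\phi_x\,d\nu^1(x)$. For each eigenvalue $s$ of the compact operator $S$, let $Q_s$ be the spectral projection and put $\alpha_s=\|Q_s\phi\|$. Then $\sum_s\alpha_s^2=1$. Since $Q_s$ commutes with $\tau$, equation \eqref{eq:transfer} gives
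\[
\ip{\psi}{Q_s\zeta}=\int\ip{\tau(h)\psi}{Q_s\phi}\,d\nu_{11}(h)=\alpha_s^2 .
\]
In particular, $Q_s\zeta\ne0$ whenever $\alpha_s>0$. Summing over these $s$, define
\[
\xi=\sum_s\alpha_s\frac{Q_s\zeta}{\|Q_s\zeta\|}.
\]
Then $\|\xi\|=1$ and $\ip{\xi}{S\xi}=\sum_ss\alpha_s^2=A\le\Lambda$, so Lemma \ref{lem:certificate} applies. With $r=\max_x|\ip{\xi}{\phi_x}|$, it gives
\[
J(\psi)\ge\frac2{1+r}\int|\ip{\xi}{\phi_x}|\,d|\nu^1|(x)\ge\Big(1+\tfrac14\dist(\phi,\xi)^2\Big)\ip{\xi}{\zeta}.
\]
We have $\ip{\xi}{\zeta}=\sum_s\alpha_s\|Q_s\zeta\|$ and $\ip{\xi}{\psi}=\sum_s\alpha_s^3/\|Q_s\zeta\|$. Both are positive, and by Cauchy--Schwarz their product is at least $1$. Hence
\[
\ip{\xi}{\zeta}\ge\frac1{\ip{\xi}{\psi}}\ge2-\ip{\xi}{\psi}\ge1+\tfrac12\|\xi-\psi\|^2 .
\]
Finally $\dist(\phi,\psi)\le\dist(\phi,\xi)+\|\xi-\psi\|$, so by Cauchy--Schwarz again,
\[
J(\psi)-1\ge\tfrac14\dist(\phi,\xi)^2+\tfrac12\|\xi-\psi\|^2\ge\tfrac16\dist(\phi,\psi)^2 .\qedhere
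\]
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

We follow the standard epi-convergence argument for sample averages; see \cite{AW}. The set $\cD$ is compact and metrizable in the weak topology. Fix a metric $d_w$ for it, and fix increasing bands $B_M$ that exhaust the characters. Define
\[
f_M(y,\Psi)=\inf_{\Psi'\in\cD}\big\{f_{1/M,B_M}(y,\Psi')+M\,d_w(\Psi,\Psi')\big\}.
\]
This function is $M$-Lipschitz in $\Psi$, upper semicontinuous in $y$, and nondecreasing in $M$. It lies between $0$ and $M\|y\|^2/2$. Moreover,
\begin{equation}\label{eq:sandwich}
f_M(y,\Psi)\le f_{\lambda,B}(y,\Psi)\le\|y\|_\Psi\qquad\text{if }\lambda\le1/M\text{ and }B\supseteq B_M.
\end{equation}

We claim that $f_M(y,\Psi)\uparrow\|y\|_\Psi$. Suppose that the limit is $R<\infty$. Then there are dictionaries $\Psi_M\to\Psi$ weakly and codes $\ell_M$ with
\[
\limsup\|\ell_M\|\le R,\qquad\|P_{B_M}(y-D_{\Psi_M}\ell_M)\|\to0 .
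\]
Along a subsequence, $\ell_M$ converges weak-$*$ to a code $\ell$ with $\|\ell\|\le R$. For band-limited $v$,
\[
\ip{D_{\Psi_M}\ell_M}{v}=\sum_j\Big\langle\psi_{M,j},\int\tau(g^{-1})v\,d\ell_{M,j}(g)\Big\rangle .
\]
The integrals lie in a fixed finite dimensional space, so they converge in norm. Passing to the limit gives $\ip{y}{v}=\ip{D_\Psi\ell}{v}$. Thus $y=D_\Psi\ell$, which proves the claim.

By monotone convergence, $J=\sup_M\E f_M/J_0$. So $J$ is weakly lower semicontinuous, and its minimizers form a nonempty weakly compact set. Fix a minimizer $\Psi^*$.

Apply the strong law of large numbers on a countable dense subset of $\cD$ and use the Lipschitz property. Almost surely, for every $M$, the sample averages of $f_M$ converge to $\E f_M$ uniformly on $\cD$. Almost surely, the averages of $\|y^{(i)}\|_{\Psi^*}$ also converge to $J_0J(\Psi^*)$. On this event, take any schedule and any weak limit point $\Psi$ of the minimizers $\hat\Psi$. Comparing $\hat\Psi$ with $\Psi^*$ and using \eqref{eq:sandwich} gives $\E f_M(y,\Psi)\le J_0J(\Psi^*)$ for every $M$. So $\Psi$ minimizes $J$.

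In case (ii), it follows that $\dist(\Phi,\Psi)=0$. The atoms of $\Psi$ then have unit norm, so weak convergence to $\Psi$ within $\cD$ is convergence in norm. Hence $\dist(\Phi,\hat\Psi)\to0$.

In case (i), $\min J<1$, so no minimizer of $J$ is at distance zero from $\Phi$. The function $(g,\psi)\mapsto\|\tau(g^{-1})\phi_i\mp\psi\|$ is jointly lower semicontinuous when $\psi$ carries the weak topology. Since $G$ is compact, $\dist(\Phi,\cdot)$ is weakly lower semicontinuous. Therefore $\delta$ is attained and positive, and $\liminf\dist(\Phi,\hat\Psi)\ge\delta$. \qed

\section{Proof of Theorem \ref{thm:quant}}\label{app:so2}

We identify $G$ with $[-1/2,1/2)$.

\medskip\noindent\textbf{Part (a).} Let $h=\kappa/\omega^2$, so that $h\le1$ and $\kappa h\le1$. Let $U$ be the uniform probability measure on $[-h/2,h/2]$, and put $\nu=\frac34\delta_0+\frac14U$. Then $\frac12\le\hat\nu(k)\le1$ and $1-\hat\nu(k)\le(2\pi kh)^2/96$. Define $\psi$ by $\hat\psi=\hat\phi/\hat\nu$. Since $x^{-2}\le1+6(1-x)$ on $[\frac12,1]$, we get $\|\psi\|^2\le1+\omega^2h^2/16$.

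We have $y=\mu*\nu*\psi$. Lemma \ref{lem:cancel}, with $\gamma=1/2$, gives
\[
\E\|\mu*U\|/J_0\le1-\tfrac12(1-e^{-\kappa h})\le1-\kappa h/4 .
\]
Hence $J(\psi/\|\psi\|)\le(1-\kappa h/16)(1+\omega^2h^2/32)=(1-2\epsilon)(1+\epsilon)\le1-\epsilon$.

\medskip\noindent\textbf{Part (b).} Let $F(x)=\big(\sin(\pi Mx)/(M\sin\pi x)\big)^2$ be the Fej\'er kernel normalized by $F(0)=1$. Its Fourier coefficients are nonnegative, sum to one, and vanish for $|k|\ge M$. Also $\int F^2\le\int F=1/M$.

For $|x|\ge1/M$ we have $F(x)\le1/4$. Since $M$ is even, $|\sin(\pi Mx/2)|\le(M/2)|\sin\pi x|$. So for $|x|\le1/M$ we have $F(x)\le\cos^2(\pi Mx/2)\le1-M^2x^2$. It follows that $m\{F\ge1-t\}\le2\sqrt t/M$ for $t\le1/2$.

Let $b=(1-\epsilon/2)F$. The set $\{b\ge1-t\}$ is empty for $t<\epsilon/2$. Thus \eqref{eq:admissible} holds with $L=2/(M\sqrt{\epsilon/2})=16\omega/(\kappa M)$, and $\kappa L\le1/512$.

Take a minimizer $\psi$ of $J$ that attains $\delta$, translated and signed so that $\|\psi-\phi\|=\delta$. We may assume $\delta\le\sigma_M/2$. By Lemma \ref{lem:transfer}, $\phi=\nu*\psi$ for a measure $\nu$. For $|k|\le M$,
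\[
|\hat\nu(k)-1|=\frac{|\hat\phi(k)-\hat\psi(k)|}{|\hat\psi(k)|}\le\frac{2\delta}{\sigma_M}.
\]
Since $b$ is even, part (a) and Lemma \ref{lem:certificate} give
\[
1-\epsilon\ge J(\psi)\ge\int b\,d\nu\ge(1-\epsilon/2)(1-2\delta/\sigma_M).
\]
This implies $\delta\ge\epsilon\sigma_M/4$.

\medskip\noindent\textbf{Part (c).} Let $W$ be the Fej\'er--Korovkin kernel of degree $N_0$. It is an even nonnegative trigonometric polynomial with $\int W=1$ and $\hat W(1)=\cos(\pi/(N_0+2))$. From $|x|\le\frac12|\sin\pi x|$ and Cauchy--Schwarz, $\int|x|W(x)\,dx\le1/N_0$.

Let $s(z)$ be the sign of the spike nearest to $z$, or zero if $K=0$, and put $p=W*s$. Then $|p|\le1$. Fix a spike $x_1$ and an offset $x$. The probability that another spike is nearer to $x_1+x$ is at most $2\kappa|x|$, and on that event $c_1s(x_1+x)$ has mean zero. Hence
\[
\E\int p\,d\mu\ge J_0(1-2\kappa/N_0)\ge J_0(1-\epsilon/4).
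\]

Let $\psi_0=P_B\phi/\|P_B\phi\|$. Let $\eta$ be the trigonometric polynomial of degree at most $N_0$ with $\ip{\eta}{\tau(g)\psi_0}=p(g)$ for all $g$. Then $\|\eta\|\le1/\sigma_{N_0}$ and $\ip{\eta}{y}=\|P_B\phi\|\int p\,d\mu$. Also $\|P_B\phi\|\ge1-\omega^2/N_0^2\ge1-\epsilon/4$. For every code $\ell$,
\[
\frac{\|P_B(y-D_{\psi_0}\ell)\|^2}{2\lambda}\ge\ip{\eta}{y-D_{\psi_0}\ell}-\frac\lambda2\|\eta\|^2,\qquad\|\ell\|\ge\ip{\eta}{D_{\psi_0}\ell}.
\]
Adding these inequalities and taking expectations,
\[
\E f_{\lambda,B}(y,\psi_0)\ge J_0(1-\epsilon/2)-\frac{\lambda}{2\sigma_{N_0}^2}>J_0(1-\epsilon).
\]
By \eqref{eq:sandwich}, the atom from part (a) has expected objective at most $J_0(1-\epsilon)$. \qed

\section{Proofs for Section \ref{sec:so3}}\label{app:so3}

The first half of the next proof is the classical argument that a simply connected manifold is unicoherent; see \cite{Why}. The second half translates a separating set, as in the theory of ends of groups \cite{Hopf}.

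\begin{lemma}\label{lem:sphere}
Let $G$ be a compact, connected, simply connected Lie group, and let $\rho$ be a continuous left-invariant pseudometric on $G$. Suppose that $\rho(e,z)\ge2s>0$ for some $z$. Then $\{g:\rho(e,g)=s\}$ contains a compact connected set of $\rho$-diameter at least $s$.
\end{lemma}

\begin{proof}
Let $U$ be the component of $\{\rho(e,\cdot)<s\}$ that contains $e$, and let $W$ be the component of $G\setminus\overline U$ that contains $z$. Both are open. Put $\Sigma=\partial W$ and $V=G\setminus\overline W$. Then $G$ is the disjoint union of $V$, $\Sigma$ and $W$, and
\[
U\subseteq V,\qquad\emptyset\ne\Sigma\subseteq\partial U\subseteq\{\rho(e,\cdot)=s\}.
\]
The closed set $\overline W$ is connected. So is $G\setminus W$, because it is the union of $\overline U$ and the other components of $G\setminus\overline U$, and the closure of each of these meets $\overline U$. The two sets $\overline W$ and $G\setminus W$ cover $G$ and intersect in $\Sigma$.

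Suppose that $\Sigma$ is disconnected. Then there is a continuous $f:G\to[0,1]$ with $f(\Sigma)=\{0,1\}$. The function equal to $e^{i\pi f}$ on $\overline W$ and to $e^{-i\pi f}$ on $G\setminus W$ is continuous. By simple connectivity, it equals $e^{i\theta}$ for a continuous real function $\theta$. Then $\theta-\pi f$ is constant on $\overline W$, and $\theta+\pi f$ is constant on $G\setminus W$. So $f$ is constant on $\Sigma$, a contradiction.

Now suppose that $\Sigma$ has diameter less than $s$. A left translate of $\Sigma$ through $e$ is connected and lies in $\{\rho(e,\cdot)<s\}$, so it lies in $U\subseteq V$. A left translate through $z$ is connected and lies in $\{\rho(e,\cdot)>s\}$, so it lies in $W$. Thus each of $\overline W$ and $G\setminus W$ is disjoint from some translate of $\Sigma$.

Let $C$ be whichever of these two sets has the larger Haar measure, and choose $g$ with $C\cap g\Sigma=\emptyset$. Since $C$ is connected, it lies in $gV$ or in $gW$. It is closed, nonempty and proper, so it is not open. Removing it from that translate therefore leaves a nonempty open set. Hence $V$ or $W$ has strictly larger measure than $C$. This contradicts $V\subseteq G\setminus W$ and $W\subseteq\overline W$.
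\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:so3}]
This proof does not use completeness. By Weyl's theorem the universal cover of $G$ is compact, and passing to it changes neither $A$ nor $\Lambda$. So assume that $G$ is simply connected. The function
\[
\rho(x,x')=\sqrt{1-\ip{\phi_x}{\phi_{x'}}^2}=2^{-1/2}\|\phi_x\otimes\phi_x-\phi_{x'}\otimes\phi_{x'}\|_{\mathrm{HS}}
\]
is a continuous invariant pseudometric on $X$. Fix $j$ and let $x_0=(e,j)$. By hypothesis, some point of $G\times\{j\}$ is at distance at least $\sqrt3/2>0.8$ from $x_0$.

Let $t\le0.045$ and $r=\sqrt{2t}\le0.3$, and put $n=\lfloor1/(5r)\rfloor$. For $1\le k\le n$ we have $2rk\le0.4$. By Lemma \ref{lem:sphere}, the sphere of radius $2rk$ about $x_0$ in $G\times\{j\}$ contains a compact connected set of diameter at least $2rk$. By the intermediate value theorem, this set contains points at distances $0,2r,\dots,2rk$ from one of its points. These $k+1$ points are at least $2r$ apart, and so are points on different spheres. Together with $x_0$, we obtain
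\[
\frac{(n+1)(n+2)}2\ge\frac1{50r^2}=\frac1{100t}
\]
points of $G\times\{j\}$ that are pairwise at least $2r$ apart.

The open balls of radius $r$ in $X$ about these points are disjoint, and by invariance they have equal measure. They lie in $\{\rho(x_0,\cdot)<0.7\}\subseteq\{a_j^2>1/2\}$, which has measure at most $2A$. So each has measure at most $200tA$. The ball about $x_0$ contains $\{|a_j|\ge1-t\}$, because $1-(1-t)^2<r^2$.

For $0.045<t\le1/2$, Chebyshev's inequality gives $m\{|a_j|\ge1-t\}\le4A\le200tA$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:groups}]
(a) Completeness gives $\phi_x\ne\pm\phi_j$ for $x\ne(e,j)$. By compactness, the sets $\{|a_j|\ge1-t\}$ shrink to $(e,j)$ as $t\to0$. We show that there is $c_0>0$ with $\|\tau(\exp Y)\phi_j-\phi_j\|\ge c_0|Y|$ for all small $Y$ in the Lie algebra. These sets then have measure $O(t^{\dim G/2})=O(t)$, as required.

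Otherwise there are $Y_n\to0$ with $\|\tau(\exp Y_n)\phi_j-\phi_j\|=o(|Y_n|)$, and we may assume that $Y_n/|Y_n|\to Y$. For $s>0$, let $k_n=\lfloor s/|Y_n|\rfloor$. The triangle inequality gives
\[
\|\tau(\exp k_nY_n)\phi_j-\phi_j\|\le k_n\|\tau(\exp Y_n)\phi_j-\phi_j\|\to0 .
\]
So $\exp(sY)$ fixes $\phi_j$ for every $s>0$, which contradicts completeness.

(b) There is a continuous homomorphism from $G$ onto SO(2), and it carries Haar measure to Haar measure. Pull back the SO(2) atom of \eqref{eq:example} with $w$ small. This gives a unit vector $\phi_0$ with $\deff>M$, whose autocorrelation $a_0$ satisfies $m\{|a_0|\ge1-t\}/t\to\infty$ as $t\to0$. Fix $t\le1/4$ at which this ratio is at least $2M$. Choose a complete unit atom $\phi$ within $t/2$ of $\phi_0$, close enough that $\deff>M$ still holds. Its autocorrelation satisfies $|a-a_0|\le t$. Hence $m\{|a|\ge1-2t\}\ge2Mt$, and $\Lambda\ge M$.
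\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $\alpha=16/K$ and $\eta>0$. Choose a complete unit-norm dictionary $\Psi=(\psi_1,\psi_2)$ within $\eta$ of $\big((\chi_K,0),(1,0)\big)$. Put
\[
\tilde\phi_1=\sqrt{1-\alpha}\,\psi_1+\sqrt\alpha\int\tau(g)\psi_2\,dg,\qquad\tilde\phi_2=\tilde\phi_1+\eta\psi_2,
\]
and let $\Phi$ consist of these two vectors, normalized. The code $(\mu_1,\mu_2)$ for $(\tilde\phi_1,\tilde\phi_2)$ produces the same signal as the following code for $\Psi$:
\[
\Big(\sqrt{1-\alpha}\,(\mu_1+\mu_2),\ \sqrt\alpha\,(\mu_1+\mu_2)(G)\,dg+\eta\mu_2\Big).
\]
This map on codes is injective, so $\Phi$ is complete. As $\eta\to0$ we have $\|\tilde\phi_i\|\to1$. Since $\E|\sum_kc_k|\le\sqrt K$,
\[
\limsup_{\eta\to0}J(\Psi)\le\sqrt{1-\alpha}+\sqrt{\alpha/K}\le1-\frac8K+\frac4K<1 .
\]
Each function $g\mapsto\ip{\phi_j}{\tau(g)\phi_i}$ converges uniformly to $(1-\alpha)\chi_K/(2K+1)+\alpha$, whose mean square is less than $257/K^2\le1/4$. For small $\eta$, Theorem \ref{thm:so3} therefore applies and gives $\kappa\Lambda\le200\cdot257/K\le6\cdot10^4/K$.
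\end{proof}

\end{document}
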